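# Minimax exponents for gradient estimation in varying coefficient models with an unknown bounded index density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the gradient of a coefficient function when the index variable is $d$-dimensional and its density is unknown, bounded above, and allowed to vanish. The coefficient functions and the conditional second moment matrix of the bounded covariates are Hölder of order $s>1$. This matrix is uniformly positive definite, and the errors have bounded conditional variance. For the $q$th power of the error, integrated against the index distribution, we prove that the minimax risk is $n^{-\rho+o(1)}$, where
$$\rho=\min\Big\{\frac{q(s-1)}{2s+d},\ \frac13,\ \frac{s+1}{s+d+2}\Big\}.$$
If the index distribution is known, the third term disappears. For squared error, not knowing it costs a power of $n$ exactly when $3+4/d<s<(d-1)/2$.

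**Keywords:** varying coefficient model; derivative estimation; minimax lower bound; unknown design; semialgebraic sets

**Mathematics Subject Classification:** 62G08, 62G20, 62C20

## 1. Introduction

Varying coefficient models let the effect of each covariate change with an index variable [2, 3], and the derivatives of the coefficient functions measure how fast it changes. Huo, Wang and Zhou [1] estimate these derivatives by weighted symmetric difference quotients, adapting the method of Liu and De Brabanter [4]. Their theory concerns a uniform scalar index. They reach other distributions by estimating the distribution and transforming the index, assuming a density bounded away from zero, and they leave the multivariate case for future work. Two questions follow. What accuracy is possible when the density may vanish? Does it cost anything that the distribution is unknown?

In nonparametric regression with a density bounded above and below, Stone [5] showed that the optimal rate for the gradient is $n^{-(s-1)/(2s+d)}$. For the function itself, his rate holds up to a logarithmic factor under every design on the cube, provided that squared error is integrated against the design [6]. Vanishing densities on an interval were studied by Gaïffas [7] and by Schmidt-Hieber and Zamolodtchikov [8]. Xiang, Zhou and Yang [9] obtain slower derivative rates for Beta designs. These results do not cover gradients under general multivariate designs, which may concentrate near unknown hypersurfaces.

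A second line of work concerns functionals with rough nuisance functions. Gao and Han [10] use close pairs of observations for upper bounds and interpolation of the sample for lower bounds. Kennedy et al. [11] use priors that perturb the treatment assignment and the regression together. Aronow and Lopatto [12] determine the exponent for variance estimation under a rough design density, and Hou and Li [13] study treatment effects under rough designs with a two-scale construction. We borrow from this literature the use of close pairs together with a coarser polynomial fit, and the coupling of design and regression in the prior.

In this paper, we answer both questions at the level of exponents, for all $d\ge1$, $s>1$ and $q\ge1$, under assumptions (A1)–(A4) below. The main result is the third term in $\rho$, which arises only because the index distribution is unknown. Its upper bound must hold for every bounded density, and we obtain it by partitioning semialgebraic sets into tubes. Its lower bound uses a prior under which the posterior of the regression function, given the design, is nearly Gaussian and centred at an interpolant of the design points.

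Section 2 gives the estimator and its upper bound. Section 3 gives the lower bounds and the minimax exponents. Section 4 concludes, and the proofs are in the Appendix.

## 2. Gradient estimation

### 2.1. Model and assumptions

We observe $n$ independent copies of $(U,X,Y)$, where
$$Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon. \tag{2.1}$$
Fix $s>1$, $q\ge1$ and $B\ge2$, and put $m=\lceil s\rceil-1$. For $h:\mathbb R^d\to\mathbb R$, let $\|h\|_s$ be the maximum of the sup norms of its partial derivatives of orders $0,\dots,m$ and the $(s-m)$-Hölder constants of those of order $m$. We assume the following.

- (A1) The law $\mu$ of $U$ has a density on $[0,1]^d$ that is at most $B$.
- (A2) $\|a_j\|_s\le B$ for every $j$.
- (A3) $|X_j|\le B$ for every $j$. The matrix $\Omega(u)=E(XX^T\mid U=u)$ has a version whose entries satisfy $\|\cdot\|_s\le B$, and $\Omega(u)\succeq B^{-1}I$ on $[0,1]^d$.
- (A4) $E(\varepsilon\mid U,X)=0$ and $E(\varepsilon^2\mid U,X)\le B$.

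For $s=2$, the smoothness conditions in (A2) and (A3) are uniform counterparts of (A6) and (A5) in [1]. Define
$$\mathcal R_n=\inf_{\hat G}\ \sup\ E\int|\hat G(u)-\nabla a_p(u)|^q\,\mu(du),$$
where the supremum is over all laws satisfying (A1)–(A4). Let $\mathcal R_n^*$ be the same quantity when $\hat G$ may depend on $\mu$. Put
$$\tau=\min\Big\{\frac13,\frac{s+1}{s+d+2}\Big\},\qquad \rho=\min\Big\{\frac{q(s-1)}{2s+d},\tau\Big\},\qquad \rho^*=\min\Big\{\frac{q(s-1)}{2s+d},\frac13\Big\}.$$

### 2.2. Estimation approach

First consider a scalar response $Z$ with $E(Z\mid U)=f(U)$, where $\|f\|_s$ and $E(Z^2\mid U)$ are bounded by a constant. Fix $u$, and let $\ell(h)$ be one of $h(u),\partial_1h(u),\dots,\partial_dh(u)$. Following the optimal recovery approach of Donoho [14], we estimate $\ell(f)$ by $\sum_iw_iZ_i$, where $w$ minimizes
$$\sup_{\|h\|_s\le1}\Big|\ell(h)-\sum_iw_ih(U_i)\Big|^2+\sum_iw_i^2. \tag{2.2}$$
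If $\mu$ is known, we use $n^{-1}\sum_ik(U_i)Z_i$ instead, where $k$ minimizes
$$\sup_{\|h\|_s\le1}\Big|\ell(h)-\int kh\,d\mu\Big|^2+\frac1n\int k^2d\mu. \tag{2.3}$$
Define
$$\omega_n(u)=\sup\Big\{\max\big(|h(u)|,\max_k|\partial_kh(u)|\big):\ \|h\|_s\le1,\ \sum_ih(U_i)^2\le1\Big\}.$$
Let $\omega_n^*(u)$ be the same supremum with $n\int h^2d\mu$ in place of the sum.

**Proposition 1.** *The estimator from (2.2) has mean squared error at most $C\omega_n(u)^2$, conditionally on $U_1,\dots,U_n$. The estimator from (2.3) has mean squared error at most $C\omega_n^*(u)^2$.*

In model (2.1), put $\Gamma(u)=E(XY\mid U=u)=\Omega(u)a(u)$. Then
$$\partial_ka=\Omega^{-1}\{\partial_k\Gamma-(\partial_k\Omega)\Omega^{-1}\Gamma\}. \tag{2.4}$$

**Algorithm 1.**

*Step 1.* Form $\lceil6\log n\rceil$ disjoint blocks of size $n'=\lfloor n/\lceil6\log n\rceil\rfloor$.

*Step 2.* In each block, estimate the entries of $\Gamma(u)$ and $\Omega(u)$ and their first derivatives by (2.2), with responses $X_jY$ and $X_jX_k$. Use (2.3) if $\mu$ is known. Take coordinatewise medians over the blocks.

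*Step 3.* Project the result onto a fixed compact convex set that contains all possible true values and on which $\Omega$ is symmetric with $\Omega\succeq B^{-1}I$. Substitute it into (2.4).

### 2.3. Asymptotic properties

Let $\bar\omega_n(u)=\inf\{t:\Pr(\omega_n(u)\le t)\ge9/10\}$. The next proposition bounds the mass of the set on which the gradient is poorly determined.

**Proposition 2.** *There are constants $C_*\ge1$ and $C$, depending only on $d,s,B$, such that for every $\mu$ satisfying (A1) and every $r\in\{1,\frac12,\frac14,\dots\}$ with $nr^{2s+d}\ge1$,*
$$\mu\{\bar\omega_n>C_*r^{s-1}\}\le C(nr^{2s+d})^{-\tau},\qquad \mu\{\omega_n^*>C_*r^{s-1}\}\le C(nr^{2s+d})^{-1/3}.$$

**Theorem 1.** *Under (A1)–(A4), for all large $n$, Algorithm 1 has risk at most $C(\log n)^2n^{-\rho}$. Its version for known $\mu$ has risk at most $C(\log n)^2n^{-\rho^*}$.*

## 3. Lower bounds and the minimax exponent

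### 3.1. Lower bounds

**Theorem 2.** *(i) For all large $n$, $\mathcal R_n\ge\mathcal R_n^*\ge cn^{-\rho^*}$.*

*(ii) If $s<(d-1)/2$, then for every $\epsilon>0$ and all large $n$,*
$$\mathcal R_n\ge n^{-(s+1)/(s+d+2)-\epsilon}.$$

*Both bounds hold already when $a_1=\dots=a_{p-1}=0$, the covariates are independent random signs, the error is standard normal, and $U,X,\varepsilon$ are independent.*

The two slow terms have a geometric explanation. Suppose that $\mu$ puts mass $\lambda$ on a slab of thickness $\lambda$. The derivative across the slab affects $n\lambda$ responses by about $\lambda$ each, so it is undetectable when $n\lambda^3\ll1$.

If $\mu$ is unknown, the zero set of the coefficient function can also be bent through the sample points in the slab. This fails only for a fraction of about $\min\{1,\lambda^{d-1}(n\lambda)^s\}$ of them, namely those with very close neighbours. Multiplying $n\lambda^3$ by this fraction gives the exponent in (ii).

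### 3.2. The cost of an unknown index distribution

Theorems 1 and 2 give the following two corollaries.

**Corollary 1.** *Under (A1)–(A4), $\mathcal R_n=n^{-\rho+o(1)}$ and $\mathcal R_n^*=n^{-\rho^*+o(1)}$.*

**Corollary 2.** *Let $q=2$. Then $\rho<\rho^*$ if and only if $3+4/d<s<(d-1)/2$. This interval is nonempty exactly when $d\ge9$, and then $\rho$ is as follows.*

| Smoothness | $\rho$ |
|---|---|
| $1<s\le3+4/d$ | $2(s-1)/(2s+d)$ |
| $3+4/d\le s\le(d-1)/2$ | $(s+1)/(s+d+2)$ |
| $s\ge(d-1)/2$ | $1/3$ |

For example, $d=20$ and $s=6$ give $\rho=1/4$ and $\rho^*=5/16$. For the smoothness $s=2$ considered in [1], $\rho<\rho^*$ exactly when $q>3$ and $d\ge6$.

**Remark 1.** For $d=1$ and $s=q=2$, the exponent is $1/3$. Hence the benchmark $n^{-2/5}$ discussed in [1] cannot be attained uniformly once the density may vanish. This does not contradict the conditional bounds in [1], which concern a uniform index.

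**Remark 2.** The index distributions in the lower bounds depend on $n$. For each $n$, those used in Theorem 2(ii) share a known support, and their densities lie within a factor of four of one known density.

## 4. Conclusions

Under (A1)–(A4), the minimax exponent for gradient estimation has up to three regimes, and one of them is caused entirely by ignorance of the index distribution. The results determine exponents and leave subpolynomial factors open. The estimator uses $s$ and $B$, and we make no claim about its computational cost. Second derivatives are not treated. Neither are models in which $\Omega$ or the other coefficient functions are rougher than $a_p$.

## Appendix: Proofs

The positive constants $c,C$ depend only on $d,s,p,q,B$, and in Section A.6 also on $\epsilon$. Constants with subscripts keep their values within a proof. Write $D=d-1$ and $u=(u',u_d)$. The *fibre* of a set $S$ above $y\in\mathbb R^D$ is $\{u\in S:u'=y\}$. Let $\mathcal P$ be the space of polynomials of degree at most $m$ on $\mathbb R^d$, and let $L=\dim\mathcal P$.

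### A.1. Proof of Proposition 1

By homogeneity,
$$|\ell(h)|\le\omega_n(u)\max\Big\{\|h\|_s,\ \Big(\sum_ih(U_i)^2\Big)^{1/2}\Big\}.$$
Apply the Hahn–Banach theorem in the product of the Hölder space and Euclidean $\mathbb R^n$, with the maximum of the two norms. It gives $\ell(h)=\ell_1(h)+\sum_iw_ih(U_i)$ with $\|\ell_1\|+|w|\le\omega_n(u)$. So the minimum of (2.2) is at most $\omega_n(u)^2$, and the bias–variance decomposition proves the first claim.

For the second claim, replace the evaluation map by $h\mapsto\sqrt n\,h\in L^2(\mu)$. Both objectives are strongly convex and depend continuously on $u$ and the design points, so the estimators can be taken jointly measurable. ∎

### A.2. Three lemmas

Let $z=(z_1,\dots,z_L)$ be independent points from an absolutely continuous probability measure $\nu$. Almost surely they determine Lagrange polynomials $\Phi_1,\dots,\Phi_L\in\mathcal P$, so that $Q=\sum_lQ(z_l)\Phi_l$ for every $Q\in\mathcal P$. Put $\mathcal K(z)=\{u:\max_l|\Phi_l(u)|\le1\}$. The first lemma is the classical maximal volume argument.

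**Lemma 1.** *We have $E\,\nu(\mathcal K(z))\ge1/(L+1)$. Every Borel set of full $\nu$-measure contains a point $u_0$ such that*
$$\nu\{|Q|\ge|Q(u_0)|/L\}\ge\frac1{L(L+1)}\qquad\text{for all }Q\in\mathcal P.$$

*Proof.* Among $L+1$ independent points, choose $L$ whose evaluation determinant has the largest absolute value. By Cramer's rule, the remaining point lies in their set $\mathcal K$. Symmetry gives the first claim.

By Fubini's theorem, some $u_0$ in the given set has $\Pr(u_0\in\mathcal K(z))\ge1/(L+1)$. On this event, $\max_l|Q(z_l)|\ge|Q(u_0)|/L$. A union bound over $l$ finishes the proof. ∎

Call a semialgebraic set *tame* if its ambient dimension, and the number and degrees of its defining polynomials, are bounded in terms of $d,s$. The coefficients are unrestricted. We use the following standard facts [15, Chapters 4 and 5].

- A set defined from tame sets by a fixed first-order formula is tame.
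- A tame set has a bounded number of connected components, and semialgebraic maps do not increase dimension.
- A tame subset of a cube $[-2,2]^k$ with dimension at most $D$ can be covered by $Ct^{-D}$ balls of radius $t$, for $0<t\le1$.

Call a tame subset of $[0,1]^d$ *simple* if its nonempty fibres are compact intervals. A tame subset of $[0,1]^d$ with compact fibres is a union of at most $C$ simple sets: take the $j$th component of each fibre.

Let $S$ be simple. The *match* of $\tilde u\in S$ in another fibre of $S$ is the point with the same relative position in its interval. The relative position in a one-point interval is taken to be zero.

**Lemma 2.** *Let $S$ be simple. Let $\Phi_1,\dots,\Phi_k\in\mathcal P$, with $k\le L$, be bounded by $2$ on $S$. For $0<t\le1$, the set $S$ can be partitioned into at most $Ct^{-D}$ Borel unions of fibres, called tubes, with the following property. If $u^*$ is the match of $\tilde u$ in a fibre of the same tube, then $\max_l|\Phi_l(u^*)-\Phi_l(\tilde u)|\le t$.*

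*Proof.* Parametrize each fibre affinely by $[0,1]$, and record the values of all $\Phi_l$ at the parameters $0,1/m,\dots,1$. The set of recorded vectors is tame, is bounded by $2$ coordinatewise, and has dimension at most $D$. Cover it by $Ct^{-D}$ balls of radius $ct$, and group the fibres accordingly.

On each fibre, $\Phi_l$ is a polynomial of degree at most $m$ in the parameter. Two such polynomials that differ by at most $2ct$ at the $m+1$ nodes differ by at most $t$ on $[0,1]$, if $c$ is small. ∎

The next lemma is the main step of the upper bound. Its constants do not depend on the coefficients of $P$. Let $\mathcal B$ be the unit ball of the norm $\|\cdot\|_s$ computed on $[0,1]^d$.

**Lemma 3.** *Let $\nu$ have density at most $1$ and be concentrated on a Borel set $E\subset[0,1]^d$. Suppose that $P\in\mathcal P$ and*
$$\nu\{|P|\ge2\ \text{or}\ |\partial_dP|\ge2\}\ge\lambda>0.$$
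*(i) For every $R\in\mathcal B$, $\int(P+R)^2d\nu\ge c\lambda^3$.*

*(ii) Let $V_1,\dots,V_n$ be independent with a common law whose restriction to $E$ is $\beta\nu$. Put $N=n\beta\lambda$ and $M=N\min\{1,\lambda^DN^s\}$. With probability at least $1-Ce^{-cM}$,*
$$\inf_{R\in\mathcal B}\ \sum_{V_i\in E}(P+R)^2(V_i)\ge c\lambda^2M.$$

*Proof.* Write $H=P+R$, and note that $\lambda\le1$. In (ii) we may assume that $N$ exceeds a large constant, since otherwise the probability bound is trivial.

If $\nu\{|P|\ge2\}\ge\lambda/2$, then $|H|\ge1$ on that set. Part (i) follows, and so does (ii) by Chernoff's inequality.

Otherwise there is a simple set $S$ with $\nu(S)\ge c\lambda$ on which $|P|\le2$ and either $\partial_dP\ge2$ throughout or $\partial_dP\le-2$ throughout. Thus
$$|H(u)-H(u^*)|\ge|u_d-u_d^*|\qquad\text{for }u,u^*\text{ in one fibre of }S. \tag{A.1}$$
Hence $\nu(S\cap\{|H|\le t\})\le2t$. Taking $t=\nu(S)/4$ proves (i).

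*Step 1: groups of points.* Discard the fibres of $S$ over which the density of $\nu$ integrates to less than $\nu(S)/2$. The remaining set $S_1$ has mass at least $\nu(S)/2$. With probability at least $1-e^{-cN}$, at least $c_1N$ sample points lie in $E\cap S_1$. Put
$$\delta=\max\{\lambda^{1/s},C_1N^{-1/D}\},\qquad\eta=\lambda/\delta^s,$$
omitting the second term of the maximum if $D=0$. Then $\lambda\le\delta^s\le\delta\le1$ and $N\eta^D\ge cM$.

Apply Lemma 2 to $S$, with the polynomials $u_1,\dots,u_d,P$ and $t=\delta$. If $d+1>L$ were possible this would exceed the allowed number of polynomials, but $m\ge1$ gives $L\ge d+1$. For large $C_1$ and $N$, there are at most $c_1N/(2L+4)$ tubes.

Condition on which sample points lie in $E\cap S_1$ and on their tubes. We can then form at least $cN$ disjoint groups of $L+2$ points, each group lying in a single tube. The groups are independent. Each consists of independent points from the normalized restriction $\nu_1$ of $\nu$ to its tube within $S_1$.

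It suffices to show that each group has probability at least $c\eta^D$ of satisfying
$$\max_{\text{group}}|H|\ge c\lambda\qquad\text{simultaneously for all }R\in\mathcal B. \tag{A.2}$$
Part (ii) then follows from Chernoff's inequality.

*Step 2: a close pair.* Denote the points of a group by $z_1,\dots,z_L,u,\tilde u$. By Lemma 1, with probability at least $1/(2L+2)$ we have $\nu_1(\mathcal K(z))\ge1/(2L+2)$. Fix such a $z$. There is a simple set $S_2\subset S\cap\mathcal K(z)$ with $\nu_1(S_2)\ge c_2$.

Keep the fibres on which the conditional $\nu_1$-probability of $S_2$ is at least $c_2/2$. The kept part $S_3$ of $S_2$ has $\nu_1(S_3)\ge c_2/2$. Given $u'$ and the event $u\in S_3$, the coordinate $u_d$ has conditional density at most $C/\lambda$.

Apply Lemma 2 to $S_2$, with the Lagrange polynomials of $z$ and $t=c_3\eta$. The constant $c_3\le1$ is chosen below. By the Cauchy–Schwarz inequality, with probability at least $c(c_3\eta)^D$ both $u$ and $\tilde u$ lie in $S_3$ and in the same new tube.

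Let $u^*$ be the match of $\tilde u$ in the fibre of $S_2$ containing $u$. It is determined by $u'$ and $\tilde u$. So with conditional probability at least $1/2$,
$$|u_d-u_d^*|\ge c_4\lambda, \tag{A.3}$$
where $c_4$ does not depend on $c_3$. None of these events involves $R$.

*Step 3: these events imply (A.2).* Fix $R\in\mathcal B$. We may suppose that $|H(z_l)|\le\lambda$ for all $l$.

Let $z_l^*$ be the match of $z_l$ in the fibre of $S$ containing $z_1$. The first partition gives $|z_l^*-z_l|\le C\delta$ and $|H(z_l^*)-H(z_l)|\le C\delta$. By (A.1), $|z_l^*-z_1|\le C\delta$. Hence $|z_l-z_1|\le C\delta$ for every $l$.

Lagrange interpolation reproduces affine functions, so $x-z_1=\sum_l\Phi_l(x)(z_l-z_1)$ for every $x$. It follows that $u^*$ and $\tilde u$ are within $C\delta$ of $z_1$, and that $|u^*-\tilde u|\le Cc_3\eta\delta$.

Let $Q\in\mathcal P$ be the Taylor polynomial of $H$ at $z_1$. The remainder $H-Q$ is that of $R$. At points of the cube within $C\delta$ of $z_1$, it is at most $C\delta^s$ in absolute value, and its gradient is at most $C\delta^{s-1}$. In particular, $|Q(z_l)|\le C\delta^s$. Therefore
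$$|H(u^*)-H(\tilde u)|\le\sum_l|Q(z_l)|\,|\Phi_l(u^*)-\Phi_l(\tilde u)|+C\delta^{s-1}|u^*-\tilde u|\le Cc_3\lambda.$$
Choose $c_3$ so that the last bound is at most $c_4\lambda/2$. Then (A.1) and (A.3) give $|H(u)-H(\tilde u)|\ge c_4\lambda/2$, which proves (A.2). ∎

### A.3. Proof of Proposition 2

Fix a dyadic cube $x+r[0,1]^d$. For $\|h\|_s\le1$, expand $h$ at $x$ and round the Taylor coefficients to a fine fixed lattice. This gives
$$r^{-s}h(x+r\,\cdot)=C_0(P+R),\qquad R\in\mathcal B,$$
where $P$ belongs to a set $\mathcal N\subset\mathcal P$ that does not depend on $h$ and has at most $(C/r)^{sL}$ elements. Put $C_*=C_0(2L+1)$, taking $C_0\ge1$.

Let $E$ be the part of the cube on which $\bar\omega_n>C_*r^{s-1}$, and write $\mu(E)=Br^d\lambda$. Suppose that $\lambda>0$. Rescaling $\mu|_E/(Br^d)$ to the unit cube gives a measure $\nu$ of mass $\lambda$ and density at most $1$. Choose $u_0\in E$ whose rescaled image has the property in Lemma 1 for $\nu/\lambda$.

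Suppose that $|h(u_0)|$ or some $|\partial_kh(u_0)|$ exceeds $C_*r^{s-1}$. Then $|P|$ or $|\partial_kP|$ is at least $2L$ at the rescaled point. By Lemma 1, the hypothesis of Lemma 3 holds with mass $\lambda/(L(L+1))$, after a permutation of the coordinates.

Apply Lemma 3(ii) to all such $P\in\mathcal N$, and put
$$N=nr^d\lambda,\qquad M=N\min\{1,\lambda^DN^s\}.$$
With probability at least $1-C(C/r)^{sL}e^{-cM}$, every such $h$ satisfies $\sum_ih(U_i)^2\ge cr^{2s}\lambda^2M$.

If $r^{2s}\lambda^2M\ge C_2$ for a large constant $C_2$, then $M\ge C_2r^{-2s}$. The probability above then exceeds $9/10$, and the lower bound on the sum exceeds $1$. This gives $\bar\omega_n(u_0)\le C_*r^{s-1}$, contradicting $u_0\in E$.

So $r^{2s}\lambda^2M<C_2$. With $A=nr^{2s+d}\ge1$, and using $r\le1$, we obtain
$$\min\{A\lambda^3,\ A^{s+1}\lambda^{s+d+2}\}\le r^{2s}\lambda^2M<C_2.$$
Hence $\lambda\le CA^{-\tau}$. Summing over the $r^{-d}$ cubes proves the first inequality.

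For the second, define $E$ with $\omega_n^*$ in place of $\bar\omega_n$. At $u_0$ there is an $h$ as above with $n\int h^2d\mu\le1$. Lemma 3(i) gives $n\int h^2d\mu\ge cA\lambda^3$, so $\lambda\le CA^{-1/3}$. ∎

### A.4. Proof of Theorem 1

By (A2)–(A4), every response in Step 2 of Algorithm 1 satisfies the conditions of Section 2.2. Proposition 1 and Chebyshev's inequality show that each block estimate has error at most $C\bar\omega_{n'}(u)$ with probability at least $4/5$. By Hoeffding's inequality, each median has this accuracy with probability at least $1-1/n$.

Projection does not increase the Euclidean error, and (2.4) is Lipschitz on the compact set of Step 3. The risk is therefore at most $C\int\bar\omega_{n'}^q\,d\mu+C/n$.

Put $r_0=(n')^{-1/(2s+d)}$. Since $\bar\omega_{n'}\le1$, Proposition 2 gives
$$\int\bar\omega_{n'}^q\,d\mu\le Cr_0^{q(s-1)}+C\sum_{r_0\le r\le1}r^{q(s-1)}(n'r^{2s+d})^{-\tau},$$
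where the sum is over dyadic $r$. The summand is monotone in $r$, so it is at most $\max\{r_0^{q(s-1)},(n')^{-\tau}\}=(n')^{-\rho}$. There are $O(\log n)$ terms and $\rho\le1/3$, which proves the first bound. The second follows in the same way from $\omega_{n'}^*$. ∎

### A.5. Proof of Theorem 2(i)

Work in the submodel stated in the theorem, and write $f=a_p$. There $\Omega=I$, and the data are equivalent to the pairs $(U_i,Z_i)$, where $Z_i=X_{ip}Y_i$ equals $f(U_i)$ plus standard normal noise.

The first term of $\rho^*$ is Stone's bound [5]. Take $\mu$ uniform, and place a smooth bump of height $\pm cr^s$ in each grid cube of side $r\asymp n^{-1/(2s+d)}$. Changing one sign has bounded Kullback–Leibler divergence and changes the gradient by $cr^{q(s-1)+d}$ in integrated $q$th power. Assouad's method [16, Chapter 2] gives the bound $cr^{q(s-1)}$.

For the second term, let $0<\lambda\le1/4$ and $\Sigma=[0,1]^D\times[0,\lambda]$. Define $b$ to be $1$ on $\Sigma$, to be $2$ on $[0,1]^D\times[1/2,1]$, and to be $0$ elsewhere. Fix a smooth function $\chi$ that equals $1$ on $[-1/4,1/3]$ and vanishes outside $(-1/2,1/2)$.

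Let $\mu$ have density $b/(1+\lambda)$, and take $f=\pm c_0u_d\chi(u_d)$ with $c_0$ small. For $\lambda=n^{-1/3}$, the divergence between the two samples is at most $c_0^2$. On $\Sigma$, the two values of $\partial_df$ are $\pm c_0$, so the two losses of any estimator sum to at least $c\lambda$. Le Cam's two-point bound gives $\mathcal R_n^*\ge cn^{-1/3}$. ∎

### A.6. Proof of Theorem 2(ii)

We first show that symmetric functions of a few points are signed mixtures of products of functions close to $1$. The proof uses the classical polarization identity.

**Lemma 4.** *Let $v$ be a real function of configurations of at most $K$ points in a Borel set $\mathcal Z$, with $v(\emptyset)=0$. Suppose that for $1\le k\le K$,*
$$v(x_1,\dots,x_k)=\int\sum_{\pi}\prod_{l=1}^kF_{l,\xi}(x_{\pi(l)})\,\mathfrak m_k(d\xi). \tag{A.4}$$
*Here $\pi$ runs over permutations, the real functions $F_{l,\xi}(x)$ are jointly measurable and bounded by $1$, and the signed measures $\mathfrak m_k$ have total variation at most $V$.*

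*Then, for $0<\epsilon_0<1$, there is a signed measure $\varsigma$ on a measurable family of functions $g:\mathcal Z\to[1-\epsilon_0,1+\epsilon_0]$ such that $\|\varsigma\|\le C(K,\epsilon_0)V$ and*
$$\int\prod_{i=1}^kg(x_i)\,\varsigma(dg)=v(x_1,\dots,x_k),\qquad0\le k\le K.$$

*Proof.* Fix distinct $t_0,\dots,t_K\in[1,1+\epsilon_0/3]$, and put $\epsilon_1=\epsilon_0/(3K)$. The Vandermonde matrix is invertible, so there are numbers $\beta_{k,j}$ with $\sum_j\beta_{k,j}t_j^{k'}=\mathbf 1\{k'=k\}$ for $0\le k'\le K$.

For $1\le k\le K$, $0\le j\le K$ and $e\in\{-1,1\}^k$, give the function
$$g=t_j\Big(1+\epsilon_1\sum_{l=1}^ke_lF_{l,\xi}\Big)$$
the weight $\beta_{k,j}(2\epsilon_1)^{-k}e_1\cdots e_k\,\mathfrak m_k(d\xi)$. Summation over $j$ annihilates every configuration whose size differs from $k$. For size $k$, summation over $e$ retains exactly the terms in which each $e_l$ occurs once. These terms give (A.4). ∎

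Since $s<(d-1)/2$, we have $\tau=(s+1)/(s+d+2)<1/3$. Fix $\epsilon>0$ with $3\tau+6\epsilon<1$, and set
$$\lambda=n^{-\tau-2\epsilon},\quad N=n\lambda,\quad\delta=(Nn^\epsilon)^{-1/D},\quad\eta=n^{2\epsilon}\lambda\delta^{-s},\quad K=\lceil1/\epsilon\rceil,\quad T=\log n.$$
Direct calculation gives
$$N\delta^D=n^{-\epsilon},\qquad N\lambda^2\eta^D=n^{-(s+6)\epsilon}. \tag{A.5}$$
As $N\lambda^2\to\infty$, we have $\eta\to0$. We use $\Sigma,b,\chi$ from Section A.5 and prove that $\mathcal R_n\ge c\lambda$. This suffices because $\epsilon$ is arbitrarily small.

*Step 1: interpolating the design.* For each $\gamma\in\mathbb Z^D$ whose cube $\delta(\gamma+[-1,1]^D)$ meets $[0,1]^D$, let the *cell* $\gamma$ be the part of $\Sigma$ above that cube. There are at most $C\delta^{-D}\le Cn$ cells, and each point lies in at most $3^D$ of them. Call the design $\mathcal U=(U_1,\dots,U_n)$ *good* if every cell contains at most $K$ points and their projections $U_i'$ are distinct.

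Choose a smooth, radially nonincreasing function $\vartheta\ge0$ on $\mathbb R^D$ that equals $1$ for $|y|\le2\sqrt D$ and $0$ for $|y|\ge4\sqrt D$. For integers $l\ge0$, put
$$\zeta_l(y)=\vartheta(2^ly)-\vartheta(2^{l+1}y),\qquad\kappa_l(y)=\zeta_l(y)\,y/|y|^2.$$
The $\zeta_l$ are nonnegative and sum to $1$ for $0<|y|\le2\sqrt D$. Also $\kappa_l(y)=2^l\kappa_0(2^ly)$ with $\kappa_0$ smooth and compactly supported. So the Fourier transform of $\kappa_l$ has $L^1$ norm at most $C2^l$.

Suppose that cell $\gamma$ contains $k\le K$ points. Relabel them $1,\dots,k$, and put $y_i=U_i'/\delta-\gamma$ and $t_i=U_{id}/\lambda$. With $J=\lceil\log_2(1/\eta)\rceil$, define
$$P_\gamma(y)=\sum_{i=1}^kt_i\sum_{\substack{(l_j)_{j\ne i}\\ \sum_jl_j\le J}}\ \prod_{j\ne i}(y-y_j)\cdot\kappa_{l_j}(y_i-y_j).$$
This polynomial has degree less than $K$, and
$$P_\gamma(y_i)=t_i\,\pi_{\gamma,i},\qquad\pi_{\gamma,i}=\sum_{\sum_jl_j\le J}\ \prod_{j\ne i}\zeta_{l_j}(y_i-y_j)\in[0,1].$$
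For a good design,
$$\pi_{\gamma,i}=1\quad\text{unless}\quad\prod_{j\ne i}|y_i-y_j|\le C\eta. \tag{A.6}$$

Fix a smooth $\psi\ge0$, supported in $[-1,1]^D$, whose integer translates sum to $1$. For an array $\theta=(\theta_{\gamma,\alpha})$ indexed by cells and by multi-indices with $|\alpha|<K$, put
$$\phi_\theta(u')=\frac{\delta^s}{T}\sum_\gamma\psi(u'/\delta-\gamma)\sum_\alpha\theta_{\gamma,\alpha}(u'/\delta-\gamma)^\alpha.$$
Then $\|\phi_\theta\|_s\le C$ whenever all $|\theta_{\gamma,\alpha}|\le T$.

Let $v_{\gamma,\alpha}(\mathcal U)$ be the coefficient of $y^\alpha$ in $P_\gamma$, multiplied by $\lambda T\delta^{-s}$. Define
$$\Delta_i=\{U_{id}-\phi_v(U_i')\}\,\mathbf 1\{U_i\in\Sigma\}.$$
For a good design, $|\Delta_i|\le\lambda$. Moreover, $\Delta_i=0$ unless the inequality in (A.6) holds in some cell containing $U_i$.

*Step 2: a bound on the residuals.* Let the law of $\mathcal U$ be any mixture of $n$-fold products of densities bounded by $2$. By (A.5),
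$$\Pr(\mathcal U\text{ is not good})\le Cn(Cn^{-\epsilon})^{K+1}\to0. \tag{A.7}$$
For $2\le k\le K$, the subset of $[-1,1]^{Dk}$ on which $\prod_{j\ge2}|y_1-y_j|\le C\eta$ has volume at most $C\eta^D(\log n)^K$. To see this, integrate in the variables $|y_1-y_j|^D$, which have bounded densities on a bounded interval.

Summing over cells and over tuples of sample points gives
$$E\big[|\Delta|^2\mathbf 1\{\mathcal U\text{ good}\}\big]\le C\lambda^2\delta^{-D}\sum_{k=2}^K(N\delta^D)^k\eta^D(\log n)^K\le CN\lambda^2\eta^D(\log n)^K\to0. \tag{A.8}$$

*Step 3: the prior.* Write $\iota=(\gamma,\alpha)$. Apply Fourier inversion to each factor $\kappa_{l_j}(y_i-y_j)$ in $P_\gamma$, and expand into real and imaginary parts. There are at most $(J+1)^K$ choices of $(l_j)$, and each has $\prod_j2^{l_j}\le2/\eta$. Thus $v_\iota$ has the form (A.4) on its cell, with
$$V\le C\lambda T\delta^{-s}\eta^{-1}(\log n)^K=Cn^{-2\epsilon}(\log n)^{K+1}.$$

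Let $K_1$ be $3^DK$ times the number of multi-indices $\alpha$. Choose $\epsilon_0$ with $(1\pm\epsilon_0)^{K_1}\in[1/2,2]$. Lemma 4 provides signed measures $\varsigma_\iota$ with $T\|\varsigma_\iota\|\le n^{-\epsilon}$ for large $n$. Extend their functions $g$ by $1$ outside the cell, and write $g^{\mathcal U}=\prod_{i=1}^ng(U_i)$. For a good design,
$$\int(g^{\mathcal U}-1)\,\varsigma_\iota(dg)=v_\iota(\mathcal U), \tag{A.9}$$
since the empty configuration shows that $\varsigma_\iota$ has total mass zero. In particular, $|v_\iota|\le1$ for large $n$.

Define a law $\Pi_0$, independently over $\iota$, as follows. Draw $\theta_\iota$ from the standard normal law conditioned on $[-T,T]$. Given $\theta_\iota$, draw a Poisson process $\Xi_\iota$ of functions with the nonnegative intensity
$$T|\varsigma_\iota|+\theta_\iota\varsigma_\iota.$$

Let $W$ be the product of all the functions drawn, and let $\mathcal E$ be the event that each $\Xi_\iota$ has at most $K$ points. On $\mathcal E$ we have $1/2\le W\le2$, and $W=1$ off $\Sigma$. Put $I_W=\int bW$, so that $1\le I_W\le1+2\lambda$ on $\mathcal E$. The density $bW/I_W$ is then at most $2$ everywhere and at least $1/4$ on $\Sigma$.

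Our prior is
$$d\Pi\ \propto\ \mathbf 1_{\mathcal E}\,I_W^{\,n}\,d\Pi_0.$$
Under hypothesis $\sigma\in\{-1,1\}$, draw $(\theta,W)$ from $\Pi$, use the index density $bW/I_W$, and set
$$f(u)=\sigma c_0\chi(u_d)\{u_d-\phi_\theta(u')\}.$$
For small $c_0$, all these laws satisfy (A1)–(A4). The law of $\mathcal U$ is the same under both hypotheses, and (A.7) and (A.8) apply to it.

*Step 4: the posterior given the design.* The factor $I_W^{\,n}$ cancels the normalization of the design likelihood. So the posterior given $\mathcal U$ is proportional to $\mathbf 1_{\mathcal E}\prod_iW(U_i)\,d\Pi_0$.

Fix a good design, and first omit $\mathbf 1_{\mathcal E}$. The resulting measure factorizes over $\iota$. The exponential formula for Poisson processes and (A.9) give
$$E_{\Pi_0}\Big[\prod_{g\in\Xi_\iota}g^{\mathcal U}\,\Big|\,\theta_\iota\Big]=\exp\Big\{T\int(g^{\mathcal U}-1)\,|\varsigma_\iota|(dg)+\theta_\iota v_\iota(\mathcal U)\Big\}.$$
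Under this measure, therefore, the $\theta_\iota$ are independent $N(v_\iota,1)$ variables conditioned on $[-T,T]$. Given $\theta_\iota$, the process $\Xi_\iota$ is Poisson with intensity $g^{\mathcal U}(T|\varsigma_\iota|+\theta_\iota\varsigma_\iota)$, whose total mass is at most $Cn^{-\epsilon}$.

Restoring $\mathbf 1_{\mathcal E}$ changes this law by at most $Cn(Cn^{-\epsilon})^{K+1}$ in total variation. Removing the conditioning on $[-T,T]$ changes it by at most $Cne^{-(T-1)^2/2}$. Both bounds tend to zero. Hence, uniformly over good designs, the posterior of $\theta$ is within $o(1)$ of $N(v(\mathcal U),I)$ in total variation.

*Step 5: testing.* Given $\mathcal U$ and $\theta$, the response vector has mean $\sigma c_0\{\Delta-\mathcal L(\theta-v)\}$, where the linear map $\mathcal L$ depends only on $\mathcal U$. If $\theta\sim N(v,I)$, its law is
$$N\big(\sigma c_0\Delta,\ I+c_0^2\mathcal L\mathcal L^T\big).$$
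The total variation distance between these two normal laws is at most $c_0|\Delta|$. By Step 4, (A.7) and (A.8), the distance between the two mixture laws of the whole sample tends to zero.

On $\Sigma$ we have $\partial_df=\sigma c_0$, and the index density is at least $1/4$. The loss of any estimator $\hat G$ is therefore at least
$$\frac14\int_\Sigma|\hat G_d(u)-\sigma c_0|^q\,du.$$
The two values of this expression, for $\sigma=\pm1$, sum to at least $c_0^q\lambda/2$. The average of the two Bayes risks is thus at least $c\lambda(1-o(1))$, and the theorem follows. ∎
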